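# The Price of Exact Inversion in Diffusion Models: A Time–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inversion samplers such as EDICT, BDIA, BELM and Rex recover the initial noise of a sample, but only with the help of a second latent as large as the sample itself. We determine what it costs to shrink or remove this second latent, for black-box samplers that may be nonlinear, adaptive and randomized. We first prove a converse to the design principle of BELM: every exact inversion sampler is, to first order, bidirectional explicit. From this we derive a time–memory trade-off. An injective sampler in dimension $d$ that keeps $r$ extra numbers for exact inversion needs $\Omega(d/(r+1))$ network evaluations to be accurate in total variation. This holds for well-conditioned Gaussians with arbitrarily accurate scores, which take only $O(\log d)$ evaluations to sample. We match the bound within a factor $O(\log^2 d)$ for all $r\le d$, and within a constant for $r=0$. For $r=0$ we construct a training-free bijection between noise and samples that has an explicit likelihood and any desired order of convergence. On the Gaussian class, its KL error $O(d/m)$ with $m$ evaluations is optimal for $d^{\Omega(1)}\le m\ll d$.

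## 1 Introduction

A diffusion model transports Gaussian noise to data along the diffusion ODE [2]. The flow of this ODE is a bijection, and applications such as image editing and interpolation use it in both directions. Discretization breaks the correspondence: DDIM [3] and DDIM inversion are not inverse maps.

Exact inversion samplers repair this without training. EDICT [4] couples two diffusion states, and BDIA [5] uses a two-step recursion. Wang et al. [1] showed that both are bidirectional explicit linear multi-step (BELM) methods, and proposed the bidirectional explicit constraint as the mechanism behind exactness. McCallum and Foster [6] and Rex [7] reached arbitrary order.

None of these methods is a bijection between noise and samples. Each needs a second state in $\mathbb R^d$ in order to invert, as is noted for BELM in [1, Appendix C.1]. Two basic questions remain. Is the bidirectional explicit constraint necessary? And can an accurate sampler be exactly inverted without the second latent?

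The negative results we know concern particular schemes or classes of linear methods. Fixed-step O-BELM and BDIA have no region of linear stability [7], and symmetric parasitism-free general linear methods cannot be explicit [10]. Such difficulties have motivated solvers that give up exactness [9]. These results leave open what a different kind of algorithm could achieve.

In this paper we answer both questions in a model that allows any piecewise $C^1$ computation between network evaluations.

- **Structure.** If a sampler has an exact inverse that uses finitely many evaluations, then its generic runs are bidirectional explicit to first order (Theorem 1).
- **Lower bound.** An injective exact inversion sampler with $m$ evaluations and $r$ extra numbers has total variation error at least $1-2e^{-\Omega(d/(m(r+1)))}$ on some Gaussian target (Theorem 2). The cost of the inverse does not enter.
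- **Upper bounds.** Two constructions make a smooth one-step solver exactly invertible, with $r=0$ and with any $1\le r\le d$ (Theorems 3 and 4). They apply to general nonlinear networks and show that the lower bound is nearly tight (Corollary 1).

For comparison, $\widetilde O(\sqrt d)$ sufficiently accurate score evaluations suffice to sample general smoothed distributions [12, 13], matching the lower bound of [11]. Single-latent exact inversion of a Gaussian is therefore more expensive than sampling a worst-case distribution. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Diffusion ODE and DDIM

We use the scaled variables of [1], in which the state and the noise level are divided by the signal coefficient $\alpha_t$. A *network* is a map $\varepsilon:\mathbb R^d\times(0,\infty)\to\mathbb R^d$. The diffusion ODE and its Euler discretization, DDIM, are

$$
\frac{dx}{d\sigma}=\varepsilon(x,\sigma),\qquad x_{i-1}=x_i-(\sigma_i-\sigma_{i-1})\,\varepsilon(x_i,\sigma_i).
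$$

### 2.2 Exact Inversion Samplers with Two Latents

A two-step BELM sampler has the form

$$
x_{i-1}=a_{i,2}\,x_{i+1}+a_{i,1}\,x_i+b_i\,\varepsilon(x_i,\sigma_i),\qquad a_{i,2}\ne0. \tag{1}
$$

The network is evaluated at neither end of the stencil, so (1) can be solved for $x_{i+1}$ as easily as for $x_{i-1}$. Inversion starts from the pair $(x_0,x_1)$. Here $x_0$ is the sample, and we call $x_1$ the *side state*.

### 2.3 Gaussian Instances and Error Measures

Write $\gamma=\mathcal N(0,I_d)$ and $p_\Sigma=\mathcal N(0,\Sigma)$, and identify these laws with their densities. The exact noise predictor of $p_\Sigma$ is

$$
\varepsilon_\Sigma(x,\sigma)=\sigma(\Sigma+\sigma^2I)^{-1}x.
$$

Let $U$ be the set of symmetric matrices with $\|\Sigma-I\|<1/4$. A smooth map $\eta$ is *$\delta$-small* if $\eta$, $D\eta$ and $D^2\eta$ are bounded in norm by $\delta$. A *$\delta$-instance* is a target $p_\Sigma$ with $\Sigma\in U$, together with a network $\varepsilon_\Sigma+\eta$ in which $\eta$ is $\delta$-small.

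We write $X_\#\gamma$ for the law of $X(z)$ when $z\sim\gamma$. The Bhattacharyya coefficient $\mathrm{BC}(q,p)=\int\sqrt{dq\,dp}$ satisfies

$$
\mathrm{TV}\ge1-\mathrm{BC},\qquad \mathrm{KL}\ge-2\log\mathrm{BC}.
$$

## 3 Generic Exact Inversion Samplers Are Bidirectional Explicit

In this section we define a general black-box sampler and show that exactness forces the structure seen in (1).

**Samplers as programs.** A map is *piecewise $C^1$* if its domain is partitioned into countably many Borel sets, on each of which it is the restriction of a $C^1$ map defined on an open set. We fix these extensions and use them to define derivatives. Branching, rounding and equality tests are all allowed.

A *program with $m$ evaluations* takes an input $u$ and a seed $\xi$, and computes

$$
a_j=\phi_j(\xi,u,e_1,\dots,e_{j-1}),\qquad e_j=\varepsilon(a_j)\qquad(1\le j\le m).
$$

It returns $\psi(\xi,u,e_1,\dots,e_m)$. The maps $\phi_j$ and $\psi$ are piecewise $C^1$, and each query $a_j$ includes its noise level. The seed is a finite-dimensional random vector independent of $u$. We may assume that the queries in a run are distinct, since a repeated query can be answered from memory and replaced by a query at a fresh point.

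**Definition 1.** An *$(m,r)$ exact inversion sampler* for a class of networks is a pair of programs with a shared seed,

$$
\mathcal A=(X,S):\mathbb R^d\to\mathbb R^d\times\mathbb R^r,\qquad \mathcal B:\mathbb R^d\times\mathbb R^r\to\mathbb R^d.
$$

The program $\mathcal A$ uses $m\ge1$ evaluations, and $\mathcal B$ uses any finite number. For every network in the class and every seed, outside a null set of inputs, $\mathcal B(\mathcal A(u))=u$ and $X$ is injective.

Here $X$ is the sample and $S$ is the side state. Injectivity says that a sample has only one initial noise, as it does under the ODE. It is automatic when $r=0$. Appendix B.1 explains why it is needed when $r\ge1$.

**The bidirectional explicit constraint for nonlinear programs.** Fix a run of $\mathcal A$ and its seed. Treat the input and the answers as independent variables, with variation $\zeta=(\dot u,\dot e_1,\dots,\dot e_m)$. Then $D\phi_j\zeta$ is the variation of the $j$th query, and $D\psi\,\zeta$ is the variation of the output.

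**Definition 2.** A run is *bidirectional explicit* if its queries have an ordering $j_1,\dots,j_m$ such that:

1. each $D\phi_{j_l}\zeta$ is a linear function of $(D\psi\,\zeta,\dot e_{j_1},\dots,\dot e_{j_{l-1}})$;
2. $\dot u$ is a linear function of $(D\psi\,\zeta,\dot e_1,\dots,\dot e_m)$.

Thus, to first order, one can start from the output, locate and repeat the queries one at a time, and finally read off the input. The sampler (1) has this property, with its queries in reverse order. A DDIM step does not.

**Theorem 1.** *Let $\mathcal A,\mathcal B$ be programs and let $\delta>0$. There is a family of $\delta$-small maps $\eta_\theta$, linear in a parameter $\theta$ ranging over a finite-dimensional ball, with the following property. Fix a seed and a $C^1$ network $\varepsilon_0$. If $\mathcal B\circ\mathcal A=\mathrm{id}$ almost everywhere for every network $\varepsilon_0+\eta_\theta$, then the run of $\mathcal A$ is bidirectional explicit for almost every $(u,\theta)$.*

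**Exact inversion determines the likelihood.** Let $J=(J_1,\dots,J_m)$ be arbitrary $d\times(d+1)$ matrices. Differentiate a run by the chain rule, putting $J_j$ in place of $D\varepsilon(a_j)$. This gives a $(d+r)\times d$ matrix $Q(J)$ that is polynomial in $J$. Its row blocks $Q_X(J)$ and $Q_S(J)$ correspond to $X$ and $S$. At the true derivatives of the network, $Q_X(J)=DX(u)$.

**Proposition 1.** *For a bidirectional explicit run, there is an adaptive choice of $2rm$ matrix–vector products $J_jv$ whose results determine $\det Q_X(J)$. If $r=0$, this determinant is a nonzero constant.*

In particular, when $r=0$ the density of the sample $X(z)$ is $\gamma(z)/|\det Q(0)|$. A single-latent exact inversion sampler can compute its own likelihood from the network values it has already seen.

## 4 The Optimal Cost of Exact Inversion

In this section we turn Proposition 1 into a lower bound and then construct samplers that meet it. Table 1 summarizes the outcome.

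**Table 1.** Evaluations needed for total variation error $1/10$ on Gaussian instances.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| No exact inversion | – | $O(\log d)$ |
| Full second latent, $r=d$ | – | $O(\log^2d)$ |
| Side state of size $1\le r\le d$ | $\Omega(d/r)$ | $O((d/r)\log^2d)$ |
| Single latent, $r=0$ | $\Omega(d)$ | $O(d)$ |

### 4.1 Analysis of the Lower Bound

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for every $\delta>0$. For every $(m,r)$ exact inversion sampler for the $\delta$-instances, some $\delta$-instance satisfies*

$$
\mathbb E_\xi\,\mathrm{BC}(X_\#\gamma,p_\Sigma)\le2\exp\Big(-\frac{c_0d}{m(r+1)}\Big). \tag{2}
$$

*On this instance,*

$$
\mathbb E_\xi\,\mathrm{TV}\ge1-2\exp\Big(-\frac{c_0d}{m(r+1)}\Big),\qquad
\mathbb E_\xi\,\mathrm{KL}\ge\frac{2c_0d}{m(r+1)}-2\log2,
$$

*with KL taken in either order. The same statements hold for the pair $(X_\#p_\Sigma,\gamma)$.*

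The last sentence covers image reconstruction. There $\mathcal A$ encodes real data and $\mathcal B$ reconstructs it, and the theorem says that the inverted noise is far from Gaussian unless $m(r+1)=\Omega(d)$.

The idea of the proof is as follows. By Proposition 1, the density of the sampler can be evaluated with $O(m(r+1))$ queries. If this density were close to $p_\Sigma$, it would reveal $\det\Sigma$. But shifting $\Sigma$ on the unexplored subspace changes its determinant without changing any answer.

### 4.2 An Optimal Single-Latent Sampler

Both constructions start from an ordinary solver, whose steps we number in order of execution.

**Assumption 1.** The base solver is $F=F_N\circ\dots\circ F_1$, where $F_i=\mathrm{id}+g_i$ and $g_i$ is computed by a program with $k$ evaluations. For some $0<\lambda\le1/4$ and $H\ge1$, we have $\|Dg_i\|\le\lambda$ and $|g_i(0)|\le H$, and $Dg_i$ is $H$-Lipschitz. The target density $p$ satisfies

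$$
|\log p(x)-\log p(y)|\le H(1+|x|+|y|)\,|x-y|.
$$

For a network with a bounded Lipschitz Jacobian, explicit Runge–Kutta methods on a fixed interval have $\lambda=O(1/N)$. Given a tolerance $\nu\in(0,1)$, put

$$
\Gamma=2dNHe^{N\lambda}/\nu.
$$

Below, $C_*$ is a sufficiently large absolute constant.

The *packed sampler* stores the difference between two coupled states in the low-order digits of one state. Set

$$
\tau=\Gamma^{-C_*},\qquad K=\lceil2\log(1/\tau)/\log(1/\lambda)\rceil.
$$

It uses three ingredients.

- $\lfloor\cdot\rfloor$ rounds each coordinate down to $\tau^2\mathbb Z$.
- $\Lambda:\mathbb R\to[0,1)$ is the normal distribution function $\Phi$, except that $\Lambda(0)=0$ and $\Lambda(n)=\Phi(n-1)$ for integers $n\ge1$. It is a bijection and acts coordinatewise.
- $G_i(y)$ is the result of $K$ iterations of $v\mapsto y-g_i(v)$, started at $y$. It approximates $F_i^{-1}(y)$.

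The seed consists of independent uniform vectors $\xi_i\in[0,1)^d$. Step $i$ maps $x$ to $x'$ by

$$
\begin{aligned}
c&=\lfloor x\rfloor, & w&=\Lambda^{-1}\big(((x-c)/\tau^2+\xi_i)\bmod1\big),\\
y&=F_i(c)+\tau w,\qquad & c'&=c+\lfloor y-G_i(y)\rfloor,\\
w'&=(y-c')/\tau, & x'&=c'+\tau^2\Lambda(w').
\end{aligned} \tag{3}
$$

Its inverse is

$$
\begin{aligned}
c'&=\lfloor x'\rfloor, & w'&=\Lambda^{-1}\big((x'-c')/\tau^2\big),\\
y&=c'+\tau w', & c&=c'-\lfloor y-G_i(y)\rfloor,\\
w&=(y-F_i(c))/\tau,\qquad & x&=c+\tau^2\big((\Lambda(w)-\xi_i)\bmod1\big).
\end{aligned} \tag{4}
$$

Both directions call $G_i$ at the same point, so its approximation error does not affect exactness.

**Theorem 3.** *For every network and seed, the packed sampler $X$ is a bijection of $\mathbb R^d$, and each direction uses $Nk(K+1)$ evaluations. Under Assumption 1, its density $q$ satisfies, almost everywhere,*

$$
\log q(X(z))=\log\gamma(z)+\tfrac12\sum_{i=1}^N\big(|w_i'|^2-|w_i|^2\big). \tag{5}
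$$

*Moreover, $\mathbb E|X(z)-F(z)|^2\le\nu^2$ and*

$$
\mathbb E_\xi\,\mathrm{KL}(X_\#\gamma\,\|\,p)\le\mathrm{KL}(F_\#\gamma\,\|\,p)+3dN\lambda^2+\nu.
$$

Fix $d$ and $H$, and let $\lambda=O(1/N)$ and $\nu=N^{-P}$. Then $K$ stays bounded as $N\to\infty$. The packed sampler therefore keeps any mean-square order $P$ of its base solver at a constant-factor cost.

### 4.3 A Sampler with a Small Side State

Let $1\le r\le d$. Split the coordinates into $\lceil d/r\rceil$ blocks of size at most $r$, and let $\Pi_j$ project onto the first $j$ blocks. Set

$$
\kappa=\Gamma^{-C_*},\qquad K=\lceil\log_2(1/\kappa)\rceil.
$$

The *block sampler* has one stage $\ell=(i,j)$ for each step $i$ and block $j$, in lexicographic order. Let $G_\ell(y)$ be the result of $K$ iterations of $v\mapsto y-\Pi_{j-1}g_i(v)$, started at $y$, and put

$$
\widetilde T_\ell(y)=y+(\Pi_j-\Pi_{j-1})\,g_i(G_\ell(y)).
$$

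Let $E_\ell:\mathbb R^r\to\mathbb R^d$ be the inclusion of a set of exactly $r$ coordinates containing block $j$. Starting from $(y,s)=(z,0)$, each stage performs

$$
y'=\widetilde T_\ell(y)+E_\ell s,\qquad s'=\kappa E_\ell^\top y. \tag{6}
$$

To invert, read the $r$ selected coordinates of $y$ from $s'/\kappa$ and the others from $y'$. Then $s=E_\ell^\top(y'-\widetilde T_\ell(y))$.

**Theorem 4.** *The block sampler is exactly invertible for every network, and each direction uses $Nk\lceil d/r\rceil(K+1)$ evaluations. Under Assumption 1, its sample map $X$ is injective and $C^1$, $\mathbb E|X(z)-F(z)|^2\le\nu^2$, and*

$$
\mathrm{KL}(X_\#\gamma\,\|\,p)\le\mathrm{KL}(F_\#\gamma\,\|\,p)+\nu.
$$

### 4.4 The Time–Memory Trade-off

Let $m^*(d,r)$ be the least $m$ such that, for some $\delta>0$, an $(m,r)$ exact inversion sampler has $\mathbb E_\xi\mathrm{TV}(X_\#\gamma,p_\Sigma)\le1/10$ on all $\delta$-instances.

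**Corollary 1.** *For $d\ge2$ and $0\le r\le d$,*

$$
\Omega\Big(\frac d{r+1}\Big)\le m^*(d,r)\le O\Big(\frac{d\log^2d}{r+1}\Big),\qquad m^*(d,0)=\Theta(d).
$$

*Without exact inversion, $O(\log d)$ evaluations suffice. For $r=0$, fixed $a\in(0,1)$, large $d$ and $d^a\le m\le c_0d$, the optimal worst-case value of $\mathbb E_\xi\mathrm{KL}(X_\#\gamma\|p_\Sigma)$ is $\Theta_a(d/m)$. All these upper bounds hold with $\delta=1/\mathrm{poly}(d)$.*

## 5 Conclusions

The bidirectional explicit constraint, introduced in [1] as a sufficient condition for linear multi-step methods, is necessary to first order for all black-box samplers. It forces the product of the evaluation count and $r+1$ to be at least of order $d$, and this is attainable up to logarithms. At polylogarithmic cost, the second latent of existing samplers can shrink by at most a polylogarithmic factor. It can be removed entirely while keeping the order of convergence, at a KL cost of order $d/m$. Appendix B discusses the hypotheses and limitations.

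# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $n$ be the total number of evaluations of $\mathcal A$ and $\mathcal B$. For $a=(x,\sigma)$, put $\eta_\theta(a)=e^{-|a|^2}\pi_\theta(a)$, where $\pi_\theta$ is the $\mathbb R^d$-valued polynomial of degree at most $2n-1$ with coefficient vector $\theta$. These maps are $\delta$-small on a sufficiently small ball of parameters.

For unrestricted $\theta$, the values and first derivatives of $\eta_\theta$ can be prescribed at any set of at most $n$ distinct points $a_j$. Indeed, it suffices to add up affine multiples of the polynomials $\prod_{l\ne j}|a-a_l|^2$.

Run $\mathcal A$ and then $\mathcal B$. Assign one indeterminate Jacobian to each distinct query point of the combined run. Let $R(J)$ be the resulting chain-rule derivative of $\mathcal B\circ\mathcal A$, minus $I$. This is a matrix polynomial whose coefficients depend only on $u$ and the answers. Write $J(\theta)$ for the true network derivatives at the query points.

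**Step 1: $R(J(\theta))=0$ for almost every $(u,\theta)$.** Fix $\theta$ in the ball. The sequence of pieces used by the two programs partitions the inputs into countably many Borel sets. On each set, $\mathcal B\circ\mathcal A$ agrees with a $C^1$ map whose derivative is $I+R(J(\theta))$. That map equals the identity almost everywhere on the set. By the Lebesgue density theorem, its derivative equals $I$ almost everywhere on the set.

**Step 2: $R\equiv0$ for almost every $(u,\theta)$.** Fix $u$ and let $\theta$ range over the whole parameter space. The parameters that give prescribed first $j$ answers form an affine subspace. The next query is constant on this subspace, and its answer is affine in $\theta$. It therefore partitions the subspace into parallel affine subspaces.

On each final subspace the polynomial $R$ is fixed, and $\theta\mapsto J(\theta)$ is an affine surjection by the interpolation property. A nonzero polynomial vanishes only on a null set. Hence the Borel set

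$$
\{\theta:\ R\not\equiv0,\ R(J(\theta))=0\}
$$

is null in each final subspace. Applying Fubini's theorem backwards through the queries shows that it is null in the whole space. Together with Step 1, this proves the claim.

**Step 3: a run with $R\equiv0$ is bidirectional explicit.** If $R\equiv0$, then $Q(J)$ has a left inverse for every $J$. Equivalently, for every $J$,

$$
D\psi\,\zeta=0\ \text{ and }\ \dot e_j=J_jD\phi_j\zeta\ \text{ for all }j
\quad\Longrightarrow\quad\zeta=0. \tag{7}
$$

Suppose $j_1,\dots,j_l$ have been chosen, and let

$$
W_l=\{\zeta:\ D\psi\,\zeta=0,\ \dot e_{j_1}=\dots=\dot e_{j_l}=0\}.
$$

If $l<m$, we claim that $D\phi_j$ vanishes on $W_l$ for some unchosen $j$. Otherwise, since a real vector space is not a finite union of proper subspaces, some $\zeta\in W_l$ has $D\phi_j\zeta\ne0$ for all unchosen $j$. For these indices choose $J_j$ with $J_jD\phi_j\zeta=\dot e_j$, and set the other $J_j$ to zero. This contradicts (7).

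Take such an index as $j_{l+1}$. A linear map that vanishes on $W_l$ factors through $(D\psi\,\zeta,\dot e_{j_1},\dots,\dot e_{j_l})$, which is condition 1 of Definition 2. Finally, (7) with $J=0$ gives $W_m=\{0\}$, which implies condition 2. ∎

### A.2 Proof of Proposition 1

Choose the first admissible ordering in Definition 2, and the linear functions of least Frobenius norm. These choices are Borel functions of the run.

Given an output variation, compute the query variations in this order, multiply each by its $J_j$ to obtain $\dot e_j$, and finally compute $\dot u$. This defines a polynomial matrix $P(J)=[P_X(J),\,P_S(J)]$ with

$$
P_X(J)Q_X(J)+P_S(J)Q_S(J)=I_d\qquad\text{for all }J. \tag{8}
$$

Applying $P(J)$ or $Q(J)$ to one vector takes $m$ products. If $r=0$, (8) says that the polynomial $\det Q(J)$ divides $1$, so it is a nonzero constant.

For $r\ge1$, compute the $d\times r$ matrix $W=P_S(J)$ and then $Q(J)W$. This takes $2rm$ products. Suppose $J'$ gives the same results for these products. Then so does $J_t=J+t(J'-J)$ for every real $t$, and hence

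$$
P_S(J_t)=W,\qquad Q(J_t)W=Q(J)W.
$$

If $Q_X(J)$ and $Q_X(J')$ are both singular, their determinants agree. Otherwise assume by symmetry that $Q_X(J)$ is invertible, and put $Z=Q_S(J)Q_X(J)^{-1}$. By (8),

$$
(P_X(J_t)+WZ)\,Q_X(J_t)=I_d+W\big(ZQ_X(J_t)-Q_S(J_t)\big).
$$

By Sylvester's identity, the right side has determinant

$$
\det\big(I_r+ZQ_X(J)W-Q_S(J)W\big)=1.
$$

So the polynomial $t\mapsto\det Q_X(J_t)$ divides $1$ and is constant. ∎

### A.3 Proof of Theorem 2

A *resolvent query* $(v,\beta)$, with $\beta\ge0$, returns $(\Sigma+\beta I)^{-1}v$.

**Lemma 1.** *There are an absolute constant $c_1>0$ and, for each $d$, a probability measure $\mu$ on $U$ with the following property. Suppose a deterministic Borel algorithm makes $M\ge1$ adaptive resolvent queries on input $u\in\mathbb R^d$. Let $f_1,f_2\ge0$ be Borel functions of $(u,\Sigma)$ such that:*

1. *$f_1$ and $(\det\Sigma)^{1/2}f_2$ depend on $\Sigma$ only through the answers;*
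2. *$\int f_1\,du\le1$ and $\int f_2\,du\le1$ for all $\Sigma\in U$.*

*Then $\mathbb E_{\Sigma\sim\mu}\int\sqrt{f_1f_2}\,du\le2e^{-c_1d/M}$.*

*Proof.* For $M>d/2$ the bound follows from Cauchy–Schwarz, provided $c_1\le(\log2)/2$. Assume $M\le d/2$.

**The prior.** For a symmetric matrix $Y$ with traceless part $Y^\circ$, let

$$
\mathcal Q(Y)=bd\big(\|Y^\circ\|_F^2+(\operatorname{tr}Y/d)^2\big).
$$

Let $\rho(\Sigma)\propto e^{-\mathcal Q(\Sigma-I)}$ be a probability density on the symmetric matrices. Under $\rho$, the matrix $\Sigma-I$ is the sum of $\mathcal N(0,1/(2bd))\cdot I$ and the traceless part of a GOE matrix with entry variances $O(1/(bd))$. Thus $\mathbb E\|\Sigma-I\|=O(b^{-1/2})$. Fix an absolute $b$ for which $U_0=\{\|\Sigma-I\|<1/8\}$ has probability at least $1/2$, and let $\mu$ be $\rho$ conditioned on $U_0$.

**An invisible shift.** Fix $u$. Let $V_j$ be the span of the first $j$ answers. The answer $y$ to a query $(v,\beta)$ reveals $\Sigma y=v-\beta y$, so the action of $\Sigma$ on $V_j$ is known. A query with $v\in(\Sigma+\beta I)V_j$ is redundant, and every other query increases $\dim V_j$ by one. After deleting redundant queries and padding, we may assume $\dim V_j=j$ for all $j\le M$.

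Let $\Pi=\Pi(\Sigma)$ be the orthogonal projection onto $V_M^\perp$. For $\Sigma\in U_0$ and $|t|\le1/8$, the matrix $\Sigma_t=\Sigma+t\Pi$ lies in $U$ and produces the same queries and answers as $\Sigma$.

Let $\beta_l$ be the shift in query $l$. Put $\omega_j(\Sigma)=\prod_{l\le j}\det(\Sigma+\beta_lI)$ and $\omega=\omega_M$. We claim that, for every Borel $\chi\ge0$,

$$
\int_{U_0}\chi(\Sigma_t)\,\frac{\omega(\Sigma_t)}{\omega(\Sigma)}\,d\Sigma\le\int_U\chi(\Sigma)\,d\Sigma. \tag{9}
$$

Let $\mathcal L_j$ be the affine space of symmetric matrices consistent with given first $j$ answers, equipped with its Euclidean measure. We prove by backward induction that

$$
\int_{\mathcal L_j\cap U_0}\chi(\Sigma_t)\,\frac{\omega(\Sigma_t)}{\omega(\Sigma)}\,\omega_j(\Sigma)\le\int_{\mathcal L_j\cap U}\chi\,\omega_j. \tag{10}
$$

For $j=M$ this is translation invariance, because $\Pi$ is constant on $\mathcal L_M\cap U$ and parallel to $\mathcal L_M$.

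For $j<M$, let $(v,\beta)$ be the next query and $y$ its answer. In the decomposition $V_j\oplus V_j^\perp$, write

$$
\Sigma+\beta I=\begin{pmatrix}A&B^\top\\B&C\end{pmatrix},\qquad C'=C-BA^{-1}B^\top.
$$

On $\mathcal L_j$, the blocks $A$ and $B$ are fixed and $C$ is free. We have $C'y_2=v_2-BA^{-1}v_1$, which is nonzero because the query is not redundant. The component $y_1$ is determined by $y_2$. The level sets of $C\mapsto y_2$ are therefore the sets $\mathcal L_{j+1}\cap U$.

The differential of this map is $\dot C\mapsto-(C')^{-1}\dot Cy_2$, and it is surjective. Since $\det C'=\det(\Sigma+\beta I)/\det A$, its normal Jacobian is $\Delta(y_2)/\det(\Sigma+\beta I)$, where $\Delta(y_2)>0$ is constant on each level set. The coarea formula gives, for Borel $h\ge0$,

$$
\int_{\mathcal L_j\cap U}h\,\omega_j=\int\frac{dy_2}{\Delta(y_2)}\int_{\mathcal L_{j+1}\cap U}h\,\omega_{j+1}.
$$

Applying this to both sides of (10) completes the induction. The case $j=0$ is (9).

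**The cost of the shift.** Let $0<t\le1/8$ and $\Sigma\in U_0$, and put

$$
\rho_\pm=\rho(\Sigma_{\pm t})\,\omega(\Sigma_{\pm t})/\omega(\Sigma).
$$

Since $\|\Pi^\circ\|_F^2=M(d-M)/d\le M$, we have $\mathcal Q(\Pi)\le2bMd$. The parallelogram identity gives

$$
\rho(\Sigma_t)\rho(\Sigma_{-t})\ge\rho(\Sigma)^2e^{-4bMdt^2}.
$$

For each shift $\beta$, the matrix $Y=(\Sigma+\beta I)^{-1/2}\Pi(\Sigma+\beta I)^{-1/2}$ has norm at most $8/7$. Therefore

$$
\frac{\det(\Sigma_t+\beta I)\det(\Sigma_{-t}+\beta I)}{\det(\Sigma+\beta I)^2}=\det(I-t^2Y^2)\ge e^{-2dt^2}.
$$

Multiplying these inequalities yields

$$
\rho(\Sigma)\le e^{(2b+1)Mdt^2}\sqrt{\rho_+\rho_-}. \tag{11}
$$

**The gain from the shift.** We have

$$
\frac{\det\Sigma_{-t}}{\det\Sigma}\le e^{-t\operatorname{tr}(\Sigma^{-1}\Pi)}\le e^{-4td/9}.
$$

By hypothesis 1, $f_1(u,\Sigma)=f_1(u,\Sigma_t)$ and $f_2(u,\Sigma)\le e^{-2td/9}f_2(u,\Sigma_{-t})$. Together with (11), this gives

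$$
\rho\sqrt{f_1f_2}\le e^{(2b+1)Mdt^2-td/9}\sqrt{\rho_+f_1(u,\Sigma_t)}\,\sqrt{\rho_-f_2(u,\Sigma_{-t})}.
$$

Integrate over $\mathbb R^d\times U_0$ and apply Cauchy–Schwarz. By (9) and hypothesis 2, each function under a square root on the right has integral at most $1$. Taking $t=1/(18(2b+1)M)$ and dividing by the probability of $U_0$ proves the lemma with $c_1=1/(324(2b+1))$. ∎

*Proof of Theorem 2.* Fix the seed and a parameter $\theta$ from Theorem 1. Since $\eta_\theta$ is now known, an evaluation of $\varepsilon_\Sigma+\eta_\theta$ costs one resolvent query. So does a product with the derivative at a point $(x,\sigma)$ that has already been queried. Indeed, with $R_\sigma=(\Sigma+\sigma^2I)^{-1}$,

$$
D\varepsilon_\Sigma(x,\sigma)(\dot x,\dot\sigma)=R_\sigma\big(\sigma\dot x+\dot\sigma x-2\sigma^2\dot\sigma R_\sigma x\big),
$$

and $R_\sigma x$ is known.

Consider the following algorithm. Run $\mathcal A$ on $u$. If the run is bidirectional explicit, compute the products in Proposition 1. Finally, query $\Sigma^{-1}X(u)$. Definition 2 consists of rank conditions, so the algorithm is Borel. It makes at most $m+2rm+1\le2m(r+1)$ queries.

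Let $\mathcal D(u,\Sigma)=|\det DX(u)|$ on bidirectional explicit runs, and let $\mathcal D=0$ on other runs. Put

$$
f_1=\gamma(u),\qquad f_2=p_\Sigma(X(u))\,\mathcal D(u,\Sigma).
$$

Proposition 1 and the final query give hypothesis 1 of Lemma 1. Injectivity and the area formula, applied piece by piece, give hypothesis 2.

By Theorem 1 and Fubini's theorem, for almost every $(\Sigma,\theta)$ we have $\mathcal D=|\det DX|$ almost everywhere. The inputs with $\det DX=0$ are mapped into a null set. The other inputs contribute density $\gamma(u)/|\det DX(u)|$ at $X(u)$. Hence

$$
\int\sqrt{f_1f_2}\,du=\mathrm{BC}(X_\#\gamma,p_\Sigma).
$$

Average Lemma 1 over $\theta$ and the seed. Some pair $(\Sigma,\theta)$ then satisfies (2), with $c_0=c_1/2$. The TV and KL bounds follow from Section 2.3 and Jensen's inequality.

For the pair $(X_\#p_\Sigma,\gamma)$, replace the final query by $\Sigma^{-1}u$, and take $f_1=\gamma(X(u))\mathcal D$ and $f_2=p_\Sigma(u)$. ∎

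### A.4 Proof of Theorem 3

In this proof and the next, $\mathrm{poly}$ denotes a quantity bounded by an absolute power of $\Gamma$, with exponent independent of $C_*$. For an injective piecewise $C^1$ map $X$ with almost everywhere nonzero Jacobian,

$$
\mathrm{KL}(X_\#\gamma\|p)=\mathbb E\big[\log\gamma(z)-\log|\det DX(z)|-\log p(X(z))\big]. \tag{12}
$$

Subtracting the same formula for $F$ gives

$$
\mathrm{KL}(X_\#\gamma\|p)-\mathrm{KL}(F_\#\gamma\|p)\le\mathbb E\log\frac{\det DF}{|\det DX|}+H\,\mathbb E\big[(1+|X|+|F|)\,|X-F|\big]. \tag{13}
$$

**Exactness and density.** Each arrow in

$$
x\to(c,w)\to(c,y)\to(c',y)\to(c',w')\to x'
$$

is a bijection, where the intermediate spaces are $\tau^2\mathbb Z^d\times\mathbb R^d$. The inverses are listed in (4).

Under Assumption 1, the step and its inverse are piecewise $C^1$, so both preserve null sets. We may therefore ignore the exceptional values of $\Lambda$. On each remaining piece, $c$ and $c'$ are constant and $w'$ is a translate of $w$. The Jacobian determinant of the step is then $\gamma(w')/\gamma(w)$, which proves (5).

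**One step.** Let $v=F_i^{-1}(y)$ and $\Theta=H+2\sqrt d+|x|+|w|$. Since $F_i(v)-F_i(c)=\tau w$, we have $|v-c|\le\frac43\tau|w|$. The fixed-point iteration gives

$$
|G_i(y)-v|\le\lambda^K|y-v|\le\tau^2|g_i(v)|.
$$

Including the rounding error, the vector $e=c'-c-g_i(v)$ satisfies $|e|\le\tau^2\Theta$. The identity

$$
x'-F_i(x)=(x'-c')+e+\big(g_i(v)-g_i(c)\big)+\big(F_i(c)-F_i(x)\big)
$$

then yields

$$
|x'-F_i(x)|\le3\tau\Theta. \tag{14}
$$

Also $w'=(v-c-e)/\tau$. With $B=DF_i(c)^{-1}$, Taylor's formula gives

$$
|w'-Bw|\le\tau\,(2H|w|^2+\Theta). \tag{15}
$$

**Trajectory error.** Take expectations over both $z$ and the seed. Because $\xi_i$ is uniform and independent of the current state $x$, the vector $w$ is standard Gaussian and independent of $x$.

By (14), the $L^2$ norms of the states satisfy

$$
\|x_i\|_2\le(1+\lambda+3\tau)\|x_{i-1}\|_2+\mathrm{poly}.
$$

Since $\tau\le1/N$, they are all at most $\mathrm{poly}$. Applying (14) again, the $L^2$ distance to the base trajectory is at most $\tau\,\mathrm{poly}$ at every step.

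**Volume error.** By (15) and the independence of $w$ and $c$,

$$
\mathbb E\,\tfrac12(|w|^2-|w'|^2)\ge\mathbb E\,\tfrac12(d-\|B\|_F^2)-\tau\,\mathrm{poly}.
$$

Each singular value $a$ of $DF_i(c)$ satisfies $|a-1|\le\lambda\le1/4$. Hence

$$
\log a+\tfrac12(a^{-2}-1)\le a-1+\tfrac12(a^{-2}-1)=\frac{(a-1)^2(2a+1)}{2a^2}\le3\lambda^2.
$$

Summing over singular values gives $\frac12(d-\|B\|_F^2)\ge\log\det DF_i(c)-3d\lambda^2$.

The function $\log\det DF_i$ is $2dH$-Lipschitz, so replacing $c$ by the corresponding point of the base trajectory costs at most $\tau\,\mathrm{poly}$ in expectation. Summing over steps,

$$
\mathbb E\log|\det DX|\ge\mathbb E\log\det DF-3dN\lambda^2-\tau\,\mathrm{poly}.
$$

Insert this in (13), and take $C_*$ large enough that all the terms $\tau\,\mathrm{poly}$ total at most $\nu$. ∎

### A.5 Proof of Theorem 4

The inverse was given after (6), and the evaluation count is immediate. Number the stages consecutively. There are at most $Nd$ of them. With $y_0=z$,

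$$
y_\ell=\widetilde T_\ell(y_{\ell-1})+\kappa E_\ell E_{\ell-1}^\top y_{\ell-2}, \tag{16}
$$

where the last term is absent for $\ell=1$.

**Injectivity.** Every fixed-point iterate is $\frac43$-Lipschitz in $y$, so $\|D\widetilde T_\ell-I\|\le1/3$. Let $\Delta_\ell$ be the distance between the states of two runs. If $\Delta_{\ell-1}\ge\Delta_{\ell-2}/2$ and $\kappa\le1/12$, then (16) gives

$$
\Delta_\ell\ge(2/3-2\kappa)\Delta_{\ell-1}\ge\Delta_{\ell-1}/2.
$$

By induction, $X$ is injective. Similarly, the matrices $A_\ell=Dy_\ell\,(Dy_{\ell-1})^{-1}$ exist and satisfy

$$
A_\ell=D\widetilde T_\ell(y_{\ell-1})+\kappa E_\ell E_{\ell-1}^\top A_{\ell-1}^{-1},\qquad\|A_\ell-I\|\le1/2. \tag{17}
$$

**The ideal stages.** For stage $\ell=(i,j)$, put $\Psi_{i,j}=\mathrm{id}+\Pi_jg_i$ and

$$
T_\ell=\Psi_{i,j}\circ\Psi_{i,j-1}^{-1}=\mathrm{id}+(\Pi_j-\Pi_{j-1})\,g_i\circ\Psi_{i,j-1}^{-1}.
$$

These maps telescope. Their full composition is $F$, and any composition of consecutive ones is $2e^{N\lambda}$-Lipschitz. Also, $\|DT_\ell-I\|\le1/3$, and $DT_\ell$ is $3H$-Lipschitz.

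Let $v=\Psi_{i,j-1}^{-1}(y)$, and let $v_l$ be the $l$th fixed-point iterate. Then $|y-v|\le2H+|y|$ and $|v_l-v|\le4^{-l}|y-v|$. Differentiating the iteration gives

$$
\|Dv_{l+1}-Dv\|\le\tfrac14\|Dv_l-Dv\|+\tfrac43H|v_l-v|,\qquad\|Dv_0-Dv\|\le\tfrac13.
$$

Since $K4^{-K}\le2^{-K}\le\kappa$, it follows that

$$
|\widetilde T_\ell(y)-T_\ell(y)|+\|D\widetilde T_\ell(y)-DT_\ell(y)\|=O\big(\kappa H^2(1+|y|)\big). \tag{18}
$$

**Accumulated error.** Let $y_\ell^*=T_\ell\circ\dots\circ T_1(z)$, so that $|y_\ell^*|\le\mathrm{poly}\cdot(1+|z|)$. Telescoping gives

$$
|y_\ell-y_\ell^*|\le2e^{N\lambda}\sum_{l\le\ell}|y_l-T_l(y_{l-1})|.
$$

If all earlier errors are at most $1+|z|$, then (16) and (18) bound the right side by $\kappa\,\mathrm{poly}\cdot(1+|z|)$. For large $C_*$ this is again at most $1+|z|$, so the bound holds at every stage.

By (17), (18) and the Lipschitz bound on $DT_\ell$,

$$
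\|A_\ell-DT_\ell(y_{\ell-1}^*)\|\le\kappa\,\mathrm{poly}\cdot(1+|z|).
$$

The function $\log\det$ is $2d$-Lipschitz on $\{\|A-I\|\le1/2\}$. Summing over stages, we obtain

$$
|X(z)-F(z)|+|\log\det DX(z)-\log\det DF(z)|\le\kappa\,\mathrm{poly}\cdot(1+|z|).
$$

The theorem follows from (13) for large $C_*$. ∎

### A.6 Proof of Corollary 1

The lower bounds follow from Theorem 2. For the upper bounds we supply two base solvers.

**A solver with $O(\log d)$ evaluations.** Let $Y(v)=v-2\varepsilon(v,1)$. When $\eta=0$, this is the linear map $(\Sigma-I)(\Sigma+I)^{-1}$, whose norm is at most $1/7$. Expand

$$
\sqrt{\frac{1+t}{1-t}}=1+\sum_{l\ge1}b_lt^l,\qquad0<b_l\le1.
$$

Evaluated at that linear map, the series equals $\Sigma^{1/2}$. Take $N=1$ and $g_1=\sum_{l=1}^kb_lY^{\circ l}$, which costs $k$ evaluations.

For $\delta\le1/100$, the map $Y$ is $\frac16$-Lipschitz, and Assumption 1 holds with $\lambda=1/5$ and $H=O(1)$. Furthermore, $|F(0)|=O(\delta)$ and $\|DF-\Sigma^{1/2}\|=O(\delta+7^{-k})$. By (12),

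$$
\mathrm{KL}(F_\#\gamma\|p_\Sigma)=O\big(d(\delta+7^{-k})\big).
$$

This is at most $1/100$ for a suitable $k=O(\log d)$ and $\delta$ a small multiple of $1/d$. Pinsker's inequality proves the claim without inversion. Theorem 4 with $\nu=1/100$ has $K=O(\log d)$, and proves the upper bound for $r\ge1$.

**DDIM on a uniform angular grid.** Write $\sigma=\tan\vartheta$ and multiply the state by $\cos\vartheta$. Let $h=\pi/(2N+2)$, and take $N$ DDIM steps from $\vartheta=Nh$ down to $0$, starting from $z\sim\gamma$. With $\vartheta'=\vartheta-h$, a step is

$$
x'=\frac{\cos\vartheta'}{\cos\vartheta}\,x-\frac{\sin h}{\cos\vartheta}\,\varepsilon\Big(\frac x{\cos\vartheta},\tan\vartheta\Big).
$$

First let $\eta=0$. For an eigenvalue $\varsigma$ of $\Sigma$, put $v_\vartheta=\varsigma\cos^2\vartheta+\sin^2\vartheta$. On the corresponding eigenvector, the step multiplies by

$$
\frac{\varsigma\cos\vartheta\cos\vartheta'+\sin\vartheta\sin\vartheta'}{v_\vartheta}
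=\Big[\frac{v_{\vartheta'}}{v_\vartheta}\Big(1-\frac{\varsigma\sin^2h}{v_\vartheta v_{\vartheta'}}\Big)\Big]^{1/2}=1+O(h).
$$

The product of the squared multipliers is $\varsigma(1+O(1/N))$. The KL error is therefore $O(d/N^2)$.

Since $\cos\vartheta\ge\sin h$, a $\delta$-small perturbation changes each step, its derivative and its second derivative by $O(\delta)$, $O(N\delta)$ and $O(N^2\delta)$, respectively. For $\delta\le(dN)^{-4}$ and large $N$, Assumption 1 holds with $\lambda=O(1/N)$, $H=O(1)$ and $k=1$. By (12), the perturbation changes the KL error by $O(dN^2\delta)$, so that error remains $O(d/N^2)$.

Theorem 3 with $\nu=1/N$ now gives

$$
\mathbb E_\xi\mathrm{KL}(X_\#\gamma\|p_\Sigma)=O(d/N),\qquad m=O\Big(N\,\frac{\log(dN)}{\log N}\Big).
$$

Taking $N$ to be a large constant multiple of $d$ proves $m^*(d,0)=O(d)$, by the Pinsker and Jensen inequalities. For a budget $m\ge d^a$, take $N$ to be a small multiple of $m$, with the multiple depending on $a$. The error is then $O_a(d/m)$. ∎

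## B Discussions

### B.1 The Hypotheses of the Lower Bound

**Exactness for nearby networks.** We require exactness on an arbitrarily small neighbourhood of the Gaussian scores. This is weaker than algebraic reversibility [8], which holds for every network and is satisfied by [1, 4–7].

Some neighbourhood is needed. For exact Gaussian scores, the map $(\Sigma+\beta_1I)(\Sigma+\beta_2I)^{-1}$ and its inverse each take one evaluation, yet that evaluation does not determine the determinant.

**Injectivity.** Without this hypothesis, one real number can hide an entire latent. Round $z$ to a lattice point $c$ and convert the remainder into $w$, as in (3). Output $X=F(c)+\tau w$, with an integer label of $c$ as the side state. This scheme is exactly invertible with $r=1$, and is accurate when $\tau$ is small and the lattice is much finer than $\tau$. Its sample, however, does not determine its noise.

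### B.2 Related Techniques

The fact that a polynomial matrix with a polynomial inverse has constant determinant is the elementary observation behind Keller's Jacobian problem [20].

Gaussian scores are used as resolvent queries in [14]. Rotation-invariant priors and conditioning on the explored subspace are standard in matrix–vector lower bounds [15, 16]. Lemma 1 develops this approach for adaptively chosen resolvents, where conditioning introduces the weight $\omega$.

The packed sampler combines a two-state coupling in the style of [4, 6], fixed-point inversion [19], and shifts of Gaussian quantiles as in [18]. Its closest relative is local bits-back coding [17], which also exchanges Gaussian perturbations with stored digits. The black-box algorithm of [17] needs the Jacobian and the inverse of the flow. Formula (3) needs neither, and pays the term $3dN\lambda^2$ instead. The block sampler uses the classical factorization of a diffeomorphism into maps that each change one block of coordinates.

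### B.3 Limitations

All results concern exact real arithmetic and black-box access to the network. The packed sampler is discontinuous, and the inverse of the block sampler is badly conditioned. They establish the evaluation complexity, and we have not tested them as floating-point methods.

The constant $c_0$ is small and has not been optimized, so Theorem 2 is a scaling law and gives no useful numerical bound at current image sizes. It concerns TV and KL error, and does not restrict approximate inversion or perceptual quality.

For $r\ge1$, we leave open the factor $\log^2d$ in Corollary 1 and the sharp KL error below the threshold $m\approx d/r$.
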